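# An $N^{1/6}$ Threshold for Latent-Space Sampling of the Hopfield Model by Gaussian Restricted Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling of a Restricted Boltzmann Machine (RBM) can be accelerated by moves in its latent space, and the gain depends on which machine represents the target. We determine the best possible gain for the low-temperature Hopfield model with $N$ spins and $M$ random patterns, $\log^2N\le M\le N/\log^2N$, among all RBM with Gaussian hidden units that represent it exactly. With high probability, the optimal mixing time from the Mattis states is $\exp\Theta(\min\{M,M^3/\sqrt N\})$, up to powers of $N$. Updating two hidden units at a time attains this bound. Blocks of up to $cM/\log M$ units, chosen independently of the configuration, cannot beat it. Polynomial mixing is thus possible exactly when $M=O(N^{1/6}\log^{1/3}N)$, whereas the usual machine and all its rotations need time $e^{\Omega(M)}$. We also find how the exponent depends on the number of hidden units, up to logarithmic factors.

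## I. Introduction

Monte Carlo methods are slow when equilibrium states are separated by extensive barriers. One remedy is to find variables in which a collective rearrangement becomes a local move. The hidden units of a Restricted Boltzmann Machine (RBM) are natural candidates.

Roussel, Cocco and Monasson [1] found, on several mean-field models, that Alternating Gibbs Sampling (AGS) of the two layers faces the same barriers as single-spin dynamics. They proposed to add updates of a few hidden units, with the visible layer summed out. One of their test cases is the Hopfield model, which is the visible marginal of an RBM with one Gaussian unit per pattern [2]. For six orthogonal patterns, pair updates visited all the Mattis states. They ceased to do so after a rotation of the weights, although the visible distribution was unchanged. We ask how fast this algorithm is on the *best* Gaussian representation, when the patterns are random and numerous.

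Rigorous mixing bounds for RBM cover AGS with weak, uniform or positive weights [3–5]. Stacks of RBM provide other nonlocal moves, whose speed has been studied numerically [6,7]. The general Ising sampler of [8] has a running-time bound exponential in the number of large eigenvalues of the couplings, here $M$. We know of no published bound on the algorithm of [1] optimized over representations.

The answer comes from a competition between two effects. Random patterns have small mutual overlaps, or cross-talk, so the hidden units outside a block remember the current state. We show that the cross-talk can be cancelled by shifting the diagonal of the coupling matrix, with entries of order $\delta=M/\sqrt N$. Such a shift has no effect on the spins. However, it gives the hidden layer a state-dependent skewness, which creates a barrier of order $N\delta^3=M^3/\sqrt N$. We prove that every Gaussian representation has one of these two barriers.

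The freedom to shift the diagonal and to choose a square root is well known in auxiliary-variable sampling [9,10]. Orthogonalized weights were used in [11] for the projection rule, whose couplings differ from the Hebbian ones. Obtaining orthogonality by reweighting coordinates is the idea behind scalable frames [12].

Section II defines the model and states the result. Section III builds the fast machine, and Section IV proves the lower bound. Estimates on the random patterns are collected in the Appendices.

## II. Model and results

Throughout, $\beta>1$ is fixed, $N\to\infty$, and $\log^2N\le M\le N/\log^2N$. Positive constants $c,C$ depend only on $\beta$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

### A. Gaussian representations

The patterns $\xi^\mu$ are the columns of an $N\times M$ matrix $\xi$ of independent uniform signs. Set
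$$X=\sqrt{\beta/N}\,\xi,\qquad J=XX^T,\qquad K=\xi^T\xi/N-I .$$
The matrix $K$ is the cross-talk. The rows of $\xi$ and $X$ are denoted $\xi_i$ and $X_i$. The Hopfield distribution on $\{\pm1\}^N$ is $P(v)\propto e^{v^TJv/2}$.

A Gaussian RBM has the joint law $P(v,h)\propto\exp(v^TWh-|h|^2/2)$, so that $h\sim\mathcal N(W^Tv,I)$ given $v$. Its visible marginal is the Hopfield distribution if and only if
$$WW^T=J+\Delta\qquad\text{with }\Delta\text{ diagonal}.\tag{1}$$
We then call it a *representation*. Allowing biases and unequal variances adds nothing: after an affine change of each hidden unit, the visible fields must vanish. The entries $\Delta_i$ may have any sign and size. The representations studied in [1] have $\Delta=0$.

### B. Mattis states

Let $m>0$ solve $m=\tanh\beta m$, and put $\sigma^2=1-m^2$ and $\chi=\beta\sigma^2<1$. Given $v$, draw $z\sim\mathcal N(X^Tv,I)$. Its marginal density is proportional to $e^{-F}$, where
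$$F(z)=\tfrac12|z|^2-\sum_i\log\cosh(X_i\cdot z).$$
Given $z$, the spins are independent with means $\tanh(X_i\cdot z)$.

For $a=(\mu,\pm)$, let $e_a=\pm e_\mu$, $\xi^a=\xi e_a$ and $z_a=m\sqrt{\beta N}\,e_a$. Let $B_a$ be the ball of center $z_a$ and radius $\rho\sqrt N$, with $\rho=(\log N)^{-1/4}$. The *Mattis state* $P_a$ is the law conditioned on $z\in B_a$. Its weight is $\pi_a=\pi_{-a}$, and $\pi_0=1-\sum_a\pi_a$. Finally, let
$$g_a=Kz_a,\qquad x=m\,\xi\Big(I+\frac{\chi}{1-\chi}K\Big),\qquad x_a=xe_a .$$

The following estimates are of the kind developed by Bovier and Gayrard [13]. They are proved in Appendix B.

**Lemma 1.** *With probability tending to one, uniformly in $a$:*

1. *$\|K\|\le C\sqrt{M/N}$ and $|g_a|^2=(\beta m^2+o(1))M$. The value $F_0=F(z_a)$ does not depend on $a$, $\nabla F(z_a)=-g_a$, and $\|\nabla^2F-(1-\chi)I\|=o(1)$ on $B_a$.*
2. *$\pi_a=e^{o(M)}$, $\pi_0\le e^{-cN/\sqrt{\log N}}$, and $P_a(|z-z_a|>C\sqrt M)\le e^{-M}$.*
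3. *$\log\mathbb E_a\,e^{\theta\cdot(v-x_a)}\le C|\theta|^2+o(M)$ for all $\theta\in\mathbb R^N$.*

We also use a standard fact [18]. A density $e^{-U}$ on a convex set, with $\nabla^2U\succeq cI$, satisfies the Poincaré, log-Sobolev and Gaussian concentration inequalities with dimension-free constants.

### C. Dynamics in the latent space

One step of a *$D$-block sampler* draws $h$ from $P(h|v)$, applies a fixed number $r$ of block updates, and draws a new $v$ from $P(v|h)$. A block update is any Markov kernel that preserves $P(h)$ and changes only the units in a set $S$ with $|S|\le D$. The blocks may be random, but are chosen independently of the configuration. We denote the units outside $S$ by $h_{\neg S}$.

The *pair sampler* is Algorithm 4 of [1]. It pairs the hidden units uniformly at random and resamples the pairs, in random order, from $P(h_S|h_{\neg S})$.

Let $t\ge1$ be the least number of steps after which the law of $v$, started from any $P_a$, is within $1/4$ of $P$ in total variation. The *mixing time from the Mattis states* is the number of updates $\tau=(r+1)t$.

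### D. Optimal mixing time

For an integer $n=n(N)$ with $M\le n\le N$, define
$$\Lambda_n=\min\Big\{M,\frac{M^3N^{3/2}}{n^2}\Big\},\qquad \Lambda'_n=\min\Big\{M,\frac{M^3N^{3/2}}{n^2\log^4(eN/n)}\Big\}.$$
In particular, $\Lambda_N=\Lambda_N'=\min\{M,M^3/\sqrt N\}$.

**Theorem.** *Let $\beta>1$ and $\log^2N\le M\le N/\log^2N$. With probability tending to one over the patterns, the following hold.*

*(a) There is a representation with at most $M+n$ hidden units on which the pair sampler has $\tau\le N^Ce^{C\Lambda_n}$.*

*(b) For every representation and every $D$-block sampler with $D\le cM/\log M$,*
$$\tau\ge N^{-3}e^{c\Lambda_N}.$$
*The exponent $\Lambda_N$ can be replaced by $\Lambda'_n$ if there are at most $M+n$ hidden units, and by $M$ if $\Delta=0$.*

In (b), both the machine and the sampler may depend on the patterns. Taking $n=N$ shows that polynomial mixing is achievable if and only if $M=O(N^{1/6}\log^{1/3}N)$. The gain requires a wide hidden layer: with $n\le MN^{3/4}/\log^2N$, the time is still $e^{\Omega(M)}$.

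Both proofs use the overlap $\mathrm{Ov}(p,q)=\int\min(p,q)$ of two laws. It is jointly concave, and it equals the least sum of the two error probabilities of a test between $p$ and $q$. We also write $Y_i=(\xi_i^\mu\xi_i^\nu)_{\mu<\nu}$.

## III. Fast sampling in an overcomplete latent space

A pair update can connect two states if the other units have similar laws in both. We build a machine such that, for any states $a,b$, some pair $S$ satisfies
$$\mathrm{Ov}\big(P_a(h_{\neg S}),P_b(h_{\neg S})\big)\ge c\,e^{-C\Lambda_n}.\tag{2}$$
In this section, the vector $z$ defining the states is part of the hidden layer, up to a rotation. We write $u=z-z_a$.

### A. Case $\Lambda_n=M$

Take $W=X$ and $h=z$. By Lemma 1, the densities of $z-z_a$ under $P_a$ and of $z-z_b$ under $P_b$ have ratio $e^{O(M)}$ on a ball of radius $C\sqrt M$. This ball carries at least half of their mass. Since $z_a$ and $z_b$ are supported on a common pair, (2) follows.

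### B. Case $\Lambda_n<M$

Here $n>MN^{3/4}$, so $M<N^{1/4}$ and $M^2=o(n)$.

#### 1. Cancellation of the cross-talk

For each $i\le n$, add a hidden unit $s_i$ coupled only to $v_i$, with weight $\sqrt{\Delta_i}$. This machine satisfies (1). Define the centers
$$\bar z_a=z_a+\frac{g_a}{1-\chi},\qquad \bar h_a=\Big(\bar z_a,\ \big(m\sqrt{\Delta_i}\,\xi^a_i\big)_{i\le n}\Big).$$
For $\mu\ne\nu$,
$$\bar h_{(\mu,+)}\cdot\bar h_{(\nu,+)}=m^2\Big[q_{\mu\nu}+\sum_{i\le n}\Delta_i\xi_i^\mu\xi_i^\nu\Big],\qquad q_{\mu\nu}=\beta N\Big[\Big(I+\frac K{1-\chi}\Big)^2\Big]_{\mu\nu}.\tag{3}$$
The vector $q=(q_{\mu\nu})_{\mu<\nu}$ has norm at most $CN\|K\|_F\le CM\sqrt N$.

The convex set $\{\sum_{i\le n}t_iY_i:0\le t_i\le1\}$ has support function $\sum_{i\le n}(Y_i\cdot\theta)_+$. By (A4), this function is at least $cn|\theta|$, so the set contains the centered ball of radius $cn$. We can therefore solve $\sum_i\Delta_iY_i=-q$, by linear programming, with
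$$0\le\Delta_i\le\delta:=CM\sqrt N/n=o(1).$$
The $M$ centers in (3) are then exactly orthogonal.

Rotate $(z,s)$ so that these centers lie along the first $M$ coordinate axes, and call the result $h$. This is the required machine. Each center now has a single nonzero coordinate. To prove (2), it suffices to bound the overlap between the laws of $(z,s)-\bar h_a$ under $P_a$ and of $(z,s)-\bar h_b$ under $P_b$.

#### 2. Fluctuations around the centers

For $|u|\le C\sqrt M$, we have $\max_i|X_i\cdot u|\le CM/\sqrt N$. Hence both $|u^TKu|$ and $\sum_i|X_i\cdot u|^3$ are $O(M^2/\sqrt N)=O(1)$, and Taylor's formula gives
$$F(z_a+u)=F_0-g_a\cdot u+\tfrac{1-\chi}2|u|^2+O(1).$$
Let $\gamma=\mathcal N(0,I/(1-\chi))$. Choose a centered ball of radius $C\sqrt M$ with mass at least $1/2$ under $\gamma$ and under the $P_a$-law of $z-\bar z_a$, for every $a$. On this ball, each of the latter densities is at least $c\gamma$.

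Given $z$, the $s_i$ are independent, with densities
$$p_i(s)\propto e^{-s^2/2}\cosh\big(\beta m\xi_i^a+X_i\cdot u+\sqrt{\Delta_i}\,s\big).$$
They satisfy $(-\log p_i)''\ge1-\delta$. Compare $p_i$ with $\gamma_i=\mathcal N(m\sqrt{\Delta_i}\,\xi_i^a,\,1+\sigma^2\Delta_i)$. Both $(\log p_i)'$ and $(\log\gamma_i)'$ equal
$$-s+m\sqrt{\Delta_i}\,\xi_i^a+\sigma^2\Delta_is+O\big(\sqrt{\Delta_i}\,|X_i\cdot u|+\Delta_i^{3/2}(1+s^2)\big).$$
For $z-\bar z_a$ in the ball, the log-Sobolev inequality for $p_i$ thus gives
$$\sum_i\mathrm{KL}(\gamma_i\|p_i)\le C(\delta M+n\delta^3)\le C\Lambda_n.\tag{4}$$
After centering, the reference law $\otimes_i\gamma_i$ does not depend on $a$.

Suppose that a law $\nu$ satisfies $\mathrm{KL}(\nu\|p)\le\Theta$ and $\mathrm{KL}(\nu\|p')\le\Theta$. Then $\mathbb E_\nu(\log(\nu/p))_+\le\Theta+1$, and likewise for $p'$. By Markov's inequality, $\min(p,p')\ge e^{-4(\Theta+1)}\nu$ on a set of $\nu$-measure at least $1/2$. Applying this to (4) and integrating over the ball proves (2).

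### C. From overlaps to the mixing time

We use a decomposition into states, as in [15], and the variance transfer of [14]. For a function $f(v)$, set $\mathcal E_S=\mathbb E\,\mathrm{Var}(f|h_{\neg S})$, so that $\mathcal E_S\ge\mathcal E_\emptyset$. Let $\mathcal E(f)$ be the average of $\mathcal E_S$ over all pairs.

*Within a state.* Since $\mathrm{Cov}(v|z)\preceq I$,
$$|\nabla_z\mathbb E[f|z]|^2=|X^T\mathrm{Cov}(v,f|z)|^2\le C\,\mathrm{Var}(f|z).$$
The Poincaré inequality on $B_a$ gives $\mathrm{Var}_af\le C\,\mathbb E_a\mathrm{Var}(f|z)$. The same argument for $s$ given $z$ yields $\mathrm{Var}(f|z)\le C\,\mathbb E[\mathrm{Var}(f|h)\,|\,z]$. Therefore
$$\sum_a\pi_a\mathrm{Var}_af\le C\mathcal E_\emptyset.\tag{5}$$

*Between states.* Take $S$ as in (2) and let $\phi=\mathbb E[f|h_{\neg S}]$. By (5), $\pi_a\mathbb E_a(\phi-\mathbb E_af)^2\le C\mathcal E_S$. Integrate the inequality
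$$(\mathbb E_af-\mathbb E_bf)^2\le2(\phi-\mathbb E_af)^2+2(\phi-\mathbb E_bf)^2$$
against the minimum of the two densities in (2). This gives $\pi_a\pi_b(\mathbb E_af-\mathbb E_bf)^2\le Ce^{C\Lambda_n}\mathcal E_S$. Since $\mathcal E_S\le 2N^2\mathcal E(f)$, summing over states yields
$$\mathrm{Var}\,f\le T\,\mathcal E(f)+4\pi_0\|f\|_\infty^2,\qquad T=N^Ce^{C\Lambda_n}.\tag{6}$$

Start the pair sampler from $P_a$, and let $1+f_t$ be the density of $v$ with respect to $P$ after $t$ steps. Each update acts on densities as a conditional expectation, so $\|f_t\|_\infty\le1/\pi_a\le e^M$. The first pair is uniform and later updates contract $L^2(P)$, so
$$\|f_{t+1}\|_2^2\le\|f_t\|_2^2-\mathcal E(f_t).$$
With (6), this gives $\|f_t\|_2^2\le e^{2M}(e^{-t/T}+4\pi_0)$, which is $o(1)$ at $t=\lceil3MT\rceil$. Each step has at most $N+1$ updates. Part (a) follows. ∎

## IV. Barriers in arbitrary Gaussian representations

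We prove (b) with exponent $\Lambda'_n$, assuming only that $\Delta$ has at most $3n$ nonzero entries. This is automatic for $n=N$. It also holds with at most $M+n$ hidden units, since (1) then gives $\operatorname{rank}\Delta\le2M+n$.

Let $\varepsilon$ be a small constant, chosen last. Put $L=\varepsilon\Lambda'_n$, or $L=\varepsilon M$ if $\Delta=0$. Suppose, for a contradiction, that $\tau\le N^{-3}e^L$. Then $L\ge3\log N$. We also have $L\ge\varepsilon\Lambda_N/3$, and
$$M^2/N=o(\Lambda_N),\qquad M^3/N=o(\Lambda_N^2).\tag{7}$$

In this section $z$ is an auxiliary variable, independent of $h$ given $v$. Define
$$O(a,b)=\max_{|S|\le D}\mathrm{Ov}\big(P_a(h_{\neg S}),P_b(h_{\neg S})\big).$$
By symmetry, $O(a,b)=O(-a,-b)$.

### A. Transition paths between Mattis states

Label a visible configuration by drawing $z$ and recording the ball that contains it, or $0$ if there is none. Run the sampler at equilibrium and label its initial configuration. Each time $h$ is drawn or updated, draw a configuration from $P(v|h)$ and label it, using the sampler's own draw at the end of a step.

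Condition on the choice of blocks. Two consecutive labels then share a vector $h_{\neg S}$, possibly with $S=\emptyset$, and each has the equilibrium joint law with it. They therefore equal $(a,b)$ with probability at most $\pi_*O(a,b)$, where $\pi_*=\pi_{a_*}$ is the largest weight.

Let $\mathcal A$ be a nonempty set of states with $\pi(\mathcal A)\le1/2$. If the first label is in $\mathcal A$, the label after $\tau$ updates is outside $\mathcal A$ with probability at least $1/4$. Hence
$$\tfrac14\pi(\mathcal A)\le\tau\Big(\pi_0+M^2\pi_*\max_{a\in\mathcal A,\,b\notin\mathcal A}O(a,b)\Big).$$
By Lemma 1, $\tau\pi_0\le\pi(\mathcal A)/8$. Some pair across the cut thus has $O(a,b)\ge e^{-L}\pi(\mathcal A)/\pi_*$. This is at least $e^{-L-o(M)}$ for every cut, and at least $e^{-L}$ if the cut separates $a_*$ from $-a_*$.

We next remove the negative part $\Delta_-$ of $\Delta$. Since $J+\Delta\succeq0$, at most $M$ entries are negative, and each is at least $-J_{ii}=-\beta M/N$. Append the columns of $\Delta_-^{1/2}$ to $W$.

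Given the state and $h_{\neg S}$, the new units follow a mixture of the laws $\mathcal N(\Delta_-^{1/2}v,I)$. Any two of these laws have overlap at least $\frac12e^{-\operatorname{Tr}\Delta_-}\ge\frac12e^{-\beta M^2/N}$, which exceeds $e^{-L}$ by (7). By concavity, $O(a,b)$ loses at most this factor.

We may therefore assume $\Delta\succeq0$, with the following two properties.

* **(P)** There is a self-avoiding path from $a_*$ to $-a_*$ whose edges have $O\ge e^{-2L}$.
* **(T)** There is a tree on $M$ states, one per pattern, whose edges have $O\ge e^{-3\varepsilon M}$.

To obtain (T), identify opposite states, take a spanning tree, and lift it using the symmetry.

### B. Skewness created by the diagonal shift

**Lemma 2.** *There is $C_1=C_1(\beta)$ with the following property for large $N$. Let $\log N\le\ell\le M/4$ and $\Lambda_N=O(\ell)$. Suppose that $\Delta\succeq0$ and $O(a,b)\ge e^{-\ell}$. If $\xi^a$ and $\xi^b$ differ on all sites of a set $A$ of size $k\ge C_1(D+\ell)$, then*
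$$\min_{i\in A}\Delta_i\le C_1(\ell/k)^{1/3}.$$

*Proof.* Put $\delta=(C_2\ell/k)^{1/3}$, where $C_2$ is chosen below. We then take $C_1$ large enough that $\delta$ and $D/k$ are small. Assuming $\Delta_i\ge\delta$ on $A$, we construct for every block $S$ a test with total error less than $e^{-\ell}$.

*What the other units reveal.* Let $I_A$ have columns $\xi_i^ae_i$, $i\in A$. Since $WW^T\succeq\delta I_AI_A^T$, there is a contraction $\Gamma$ with $W\Gamma=\sqrt\delta\,I_A$. Let $\Pi$ project $\mathbb R^k$ onto the orthogonal complement of the rows of $\Gamma$ indexed by $S$. Its corank is at most $D$, and $\Pi\Gamma^Th$ depends only on $h_{\neg S}$.

Given $v$, this vector is Gaussian with mean $\sqrt\delta\,\Pi I_A^Tv$ and covariance at most $\Pi$. By adding independent noise, we obtain a sample of $\Pi y$, where
$$y_i=\sqrt\delta\,\xi_i^av_i+Z_i,\qquad Z\sim\mathcal N(0,I_k).$$

*Case of independent spins.* Suppose first that the $\xi_i^av_i$ are independent, with mean $m$ in state $a$ and $-m$ in state $b$. Exchanging the states then reverses $y$. In state $a$, each of these signs has third cumulant $-2m\sigma^2$. For $|\theta|\le1$, the characteristic function of $y_i-\mathbb Ey_i$ therefore has modulus at least $e^{-\theta^2}$ and argument
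$$\tfrac13m\sigma^2\delta^{3/2}\theta^3+O(\delta^2\theta^4).$$
Let $t=\mathbb E\,\Pi y$. Since $\sum_j\Pi_{ij}^2\le1$,
$$\mathbb E\sin(\Pi y)_i=\lambda_i\sin(t_i+\omega_i),\qquad \omega_i=\tfrac13m\sigma^2\delta^{3/2}\sum_j\Pi_{ij}^3+O(\delta^2),$$
with $e^{-1}\le\lambda_i\le1$.

All but at most $10D$ indices have $\Pi_{ii}\ge0.9$. For these, $\sum_{j\ne i}\Pi_{ij}^2\le0.09$, so $\sum_j\Pi_{ij}^3\ge0.7$. For the others, $|\omega_i|\le C\delta^{3/2}$. It follows that
$$\mathbb E\sum_i\sin(\Pi y)_i\ge2c_1k\delta^{3/2}-\sqrt k\,|t|$$
for some $c_1=c_1(\beta)>0$.

If $|t|\le c_1\sqrt k\,\delta^{3/2}$, use the statistic $\sum_i\sin(\Pi y)_i$. Otherwise, use $\sqrt k\,t\cdot\Pi y/|t|$. The chosen statistic is odd and $\sqrt k$-Lipschitz, with mean at least $c_1k\delta^{3/2}$.

Each $y_i$ has density proportional to $e^{-y^2/2}\cosh(\beta m+\sqrt\delta\,y)$, so Gaussian concentration applies. The sign of the statistic is wrong with probability at most $e^{-ck\delta^3}$. We choose $C_2$ to make this $e^{-6\ell}$.

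*Case of the Mattis states.* Condition on $z=z_a+u$ with $|u|\le C\sqrt M$. The spins are independent, and their means differ from $m\xi^a_i$ by at most $|X_i\cdot u|$. Changing a mean from $m$ to $m'$ multiplies the density of $y_i$ by
$$1+\frac{(m'-m)\tanh(\sqrt\delta\,y_i)}{1+m\tanh(\sqrt\delta\,y_i)}.$$
The likelihood ratio of $y$ with respect to the previous case thus has second moment at most $\exp(C\delta|X_Au|^2)$, where $X_A$ consists of the rows in $A$. By (A2) and (7),
$$\delta|X_Au|^2\le C\delta M\,\frac{M+k\log(eN/k)}N\le\frac{CM^2}N+CM\Big(\frac\ell N\Big)^{1/3}=o(\ell).$$
The same holds in state $b$. By Cauchy–Schwarz and Lemma 1, the total error is at most $2(e^{-M}+e^{-3\ell+o(\ell)})<e^{-\ell}$. ∎

### C. Size of the diagonal shift

Let $\eta$ be the constant of Lemma 3 below, and let $\delta_0<1$ be a small constant, chosen before $\varepsilon$. Call a site *heavy* if $\Delta_i>\delta_0$. Let $\Delta^\circ$ be $\Delta$ with its heavy entries set to zero. The constants $C$ below depend on neither $\delta_0$ nor $\varepsilon$.

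#### 1. Heavy sites

Let $k=\lceil\eta M/4\rceil$. Fix $k$ sites and a tree on $M$ states with distinct patterns. The number of pairs (site, edge) where the endpoints differ is binomial with parameters $k(M-1)$ and $1/2$. It is below $k(M-1)/4$ with probability at most $e^{-k(M-1)/8}$.

There are at most $N^k(2M)^M$ choices of sites and tree. With high probability, every choice therefore has an edge whose endpoints differ on at least $k/4$ of the sites.

If there were $k$ heavy sites, (T) and Lemma 2 with $\ell=3\varepsilon M$ would give $\delta_0\le C_1(48\varepsilon/\eta)^{1/3}$. This is false for small $\varepsilon$. Hence
$$\text{there are at most }\eta M/4\text{ heavy sites}.\tag{8}$$

#### 2. Light sites

Sort the entries as $\Delta_{(1)}\ge\Delta_{(2)}\ge\cdots$. For $M\log^2N\le k\le N$, put $j=\lceil\log_2(16N/k)\rceil$. Given $j+1$ states with distinct patterns, the number of sites where they all agree is binomial with mean at most $k/16$. It reaches $k/2$ with probability at most $(e/8)^{k/2}$. A union bound over $k$ and the $(2M)^{j+1}$ choices shows that, with high probability, this never happens.

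Consider the first $j$ edges of the path (P), or the whole path if it is shorter. If two opposite states occur, every site changes sign along some edge. Otherwise, the preceding estimate applies. In both cases, the endpoints of some edge differ on at least $k/(2j)$ of the $k$ sites with largest $\Delta_i$. Lemma 2 with $\ell=2L$ gives
$$\Delta_{(k)}\le C\Big(\frac{L\log(eN/k)}k\Big)^{1/3}\qquad(k\ge M\log^2N).$$

For any unit vector $\theta$, (A5) and summation by parts now give
$$\begin{aligned}\sum_i\Delta_i^\circ|Y_i\cdot\theta|&\le C\sum_k\min(\delta_0,\Delta_{(k)})\log(eN/k)+C\delta_0M\sqrt N\\&\le CM\log^3N+CL^{1/3}n^{2/3}\log^{4/3}(eN/n)+C\delta_0M\sqrt N .\end{aligned}$$
Here we used that at most $3n$ entries are nonzero. Taking the supremum over $\theta$ and inserting $L=\varepsilon\Lambda_n'$, we find
$$\|\text{off-diagonal part of }\xi^T\Delta^\circ\xi\|_F\le C(\delta_0+\varepsilon^{1/3})M\sqrt N.\tag{9}$$
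If $\Delta=0$, (8) and (9) hold trivially.

### D. Persistence of the cross-talk

The cross-talk $NK$ has Frobenius norm of order $M\sqrt N$, so (9) is too small to cancel it. We must show that heavy sites and rotations cannot cancel it either. This is a form of matrix rigidity [16].

Let $p=\lfloor M/4\rfloor$. Take $2p$ pairs of states $(a,b)$ involving $4p$ distinct patterns. Arrange the vectors $e_a-e_b$ as the columns of two $M\times p$ matrices $\Omega_1,\Omega_2$. Then $\Omega_1^T\Omega_2=0$, and we set
$$G=(\xi\Omega_1)^T(\xi\Omega_2)=N\,\Omega_1^TK\Omega_2 .$$

**Lemma 3.** *There is an absolute constant $\eta>0$ such that, with probability tending to one,*
$$\|G-U_1^TU_2-Q\|_F\ge M\sqrt N/40$$
*for all such $\Omega_1,\Omega_2$, all $Q$ of rank at most $\eta M$, and all $U_1,U_2$ with at most $\eta M/\log M$ nonzero entries per column.*

The proof is in Appendix C. We now derive a decomposition that violates this bound.

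Let $\Pi_0$ project the hidden space onto the orthogonal complement of the heavy rows of $W$. Then $\|W\Pi_0\|^2\le\|J\|+\delta_0\le C$.

Consider an edge $(a,b)$ of the tree (T), with its block $S$. Let $\zeta$ be the component of $W^T(x_a-x_b)$ orthogonal to both the heavy rows and the axes in $S$. If $\zeta\neq0$, the statistic $\zeta\cdot h/|\zeta|$ depends only on $h_{\neg S}$. Threshold it halfway between its values at $W^Tx_a$ and $W^Tx_b$. Lemma 1(3) gives, for every $t>0$,
$$e^{-3\varepsilon M}\le2\exp\big(-t|\zeta|/2+Ct^2+o(M)\big).$$
Taking $t=\sqrt{\varepsilon M}$, we obtain
$$\Pi_0W^T(x_a-x_b)=\Pi_0w+\zeta,\qquad|\zeta|\le C\sqrt{\varepsilon M},\tag{10}$$
for some $w$ supported on $S$.

A tree on $M$ vertices contains $\lfloor M/2\rfloor$ disjoint pairs at distance at most two. Indeed, one can repeatedly remove a deepest leaf together with a sibling, or with its parent if it has no sibling. Use $2p$ such pairs to form $\Omega_1,\Omega_2$. By (10),
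$$V_j:=\Pi_0W^Tx\,\Omega_j=\Pi_0U_j+R_j\qquad(j=1,2),$$
where $U_j$ has at most $2D$ nonzero entries per column, $\|R_j\|_F\le C\sqrt\varepsilon\,M$, and $\|V_j\|\le C\sqrt N$. We evaluate $V_1^TV_2$ in two ways.

First,
$$V_1^TV_2=U_1^T\Pi_0U_2+R_1^TV_2+V_1^TR_2-R_1^TR_2 .$$
By (8), the first term differs from $U_1^TU_2$ by a matrix of rank at most $\eta M/4$. The two middle terms have Frobenius norm at most $C\sqrt\varepsilon\,M\sqrt N$. The singular values of the last term sum to at most $C\varepsilon M^2$. After removing the largest $\lceil\varepsilon M\rceil$, each is at most $CM$, so the remainder has Frobenius norm at most $CM^{3/2}=o(M\sqrt N)$.

Second, by (1) and (8), $V_1^TV_2$ differs from $\Omega_1^Tx^T(J+\Delta^\circ)x\,\Omega_2$ by a matrix of rank at most $\eta M/2$. The definition of $x$ gives
$$\Big\|x^TJx-\beta m^2N\Big(I+\frac{2K}{1-\chi}\Big)\Big\|_F\le CN\|K^2\|_F\le CM^{3/2},$$
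$$\|x^T\Delta^\circ x-m^2\xi^T\Delta^\circ\xi\|_F\le C\delta_0N\|K\|_F\le C\delta_0M\sqrt N .$$
Diagonal matrices vanish between $\Omega_1^T$ and $\Omega_2$, and (9) bounds the rest of $\xi^T\Delta^\circ\xi$.

Comparing the two expressions, we find $Q$ of rank at most $3\eta M/4+\lceil\varepsilon M\rceil$ such that
$$\Big\|\frac{2\beta m^2}{1-\chi}\,G-U_1^TU_2-Q\Big\|_F\le C(\delta_0+\varepsilon^{1/3})M\sqrt N .$$
Choose $\delta_0$ small, and then $\varepsilon$ small. For $2D\le\eta M/\log M$, this contradicts Lemma 3.

Every high-probability event used above concerns the patterns alone. The conclusion therefore holds for all machines and samplers at once, which proves (b). ∎

## V. Conclusion

Gaussian machines with the same visible distribution can differ greatly under latent-space sampling. With $N^{1/6}$ random patterns, every rotation of the usual Hopfield machine needs stretched-exponential time to mix from the Mattis states. Adding $N$ weak units and rotating makes the unmodified pair sampler of [1] polynomial. Beyond $N^{1/6}\log^{1/3}N$ patterns, and up to $N/\log^2N$, no exact Gaussian representation achieves this, even with blocks of order $M/\log M$.

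The upper bound counts an exact pair update as one operation. It does not cover arbitrary initial configurations, which may lie in spurious minima. The lower bound does not cover tempering, approximate representations, or non-Gaussian hidden units. Whether polynomially many non-Gaussian units can raise the threshold remains open.

## Appendix A: Estimates on the patterns

The following bounds hold with probability tending to one:
$$\|K\|\le C\sqrt{M/N},\qquad N|Ke_\mu|^2=(1+o(1))M\quad\text{for all }\mu,\tag{A1}$$
$$\|X_A\|^2\le C\,\frac{M+k\log(eN/k)}N\quad\text{for all sets $A$ of $k\ge1$ sites}.\tag{A2}$$
The first is the standard covariance estimate for subgaussian rows [19]. The second is Bernstein's inequality for the $M-1$ independent variables $(\xi^\mu\cdot\xi^\nu)^2/N$, using $M\ge\log^2N$. For (A2), a $k\times M$ sign matrix has norm at most $C(\sqrt k+\sqrt M+t)$ with probability at least $1-2e^{-t^2}$ [19]. Take $t^2=3k\log(eN/k)$ and sum over $A$.

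Next, let $y_1,\dots,y_n\in\{\pm1\}^d$ be i.i.d. and centered, with identity covariance. Suppose that $d\ge\log N$ and $n\ge\log^2N$. If $\psi$ is $1$-Lipschitz, then with probability at least $1-N^{-2}$,
$$\sup_{|\theta|\le1}\Big|\sum_{i\le n}\psi(y_i\cdot\theta)-n\,\mathbb E\psi(y_1\cdot\theta)\Big|\le C\sqrt{nd}.\tag{A3}$$
Indeed, symmetrization and contraction bound the mean of the supremum by $4\sqrt{nd}$. The Talagrand–Bousquet inequality then bounds the supremum by $C(\sqrt{nd}+\sqrt{n\log N}+\sqrt d\log N)$ with the stated probability [20].

For unit $\theta$, the variable $Y_i\cdot\theta$ is a centered quadratic polynomial in independent signs, with variance one. Hypercontractivity [21] gives
$$\mathbb E(Y_i\cdot\theta)_+\ge c,\qquad\mathbb E(|Y_i\cdot\theta|-t)_+\le Ce^{-ct}.$$
If $M^2=o(n)$, applying (A3) to the positive part yields
$$\sum_{i\le n}(Y_i\cdot\theta)_+\ge cn|\theta|\quad\text{for all }\theta.\tag{A4}$$
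Now apply (A3), on all $N$ sites, to $\psi(y)=(|y|-t_k)_+$ with $t_k=C\log(eN/k)$, for each $k\le N$. Since $|y|\le t_k+\psi(y)$,
$$\sum_{i\in A}|Y_i\cdot\theta|\le Ck\log(eN/k)+CM\sqrt N\quad\text{for all }|A|=k,\ |\theta|=1.\tag{A5}$$

## Appendix B: Proof of Lemma 1

### 1. Inside the balls

Since $Xz_a=\beta m\xi^a$, the value $F(z_a)$ does not depend on $a$, and
$$\nabla F(z_a)=z_a-mX^T\xi^a=-g_a .$$
The bounds on $K$ and $g_a$ follow from (A1).

If $|u|\le\rho\sqrt N$, at most $C\rho N$ sites have $|X_i\cdot u|>\sqrt\rho$. By (A2), the corresponding rows of $X$ have operator norm $o(1)$. The Jacobian of $u\mapsto\tanh(X(z_a+u))$ is therefore $\sigma^2X+o(1)$ in operator norm. This proves the Hessian estimate, and shows that on $B_a$
$$|\tanh(Xz)-m\xi^a-\sigma^2Xu|=o(1)|u|,\tag{B1}$$
$$F(z_a+u)=F_0-g_a\cdot u+\tfrac12(1-\chi+o(1))|u|^2.\tag{B2}$$
Because $M=o(\rho^2N)$, Gaussian integration gives
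$$\log\int_{B_a}e^{-F}=-F_0+\frac{|g_a|^2}{2(1-\chi)}+\frac M2\log\frac{2\pi}{1-\chi}+o(M).\tag{B3}$$
Thus $\pi_a/\pi_b=e^{o(M)}$. The same integration gives $\mathbb E_ae^{(1-\chi)|u|^2/4}\le e^{CM}$, which implies the tail bound in item 2.

By Hoeffding's lemma and (B1),
$$\mathbb E[e^{\theta\cdot v}|z]\le\exp\big(m\,\theta\cdot\xi^a+\sigma^2\theta\cdot Xu+|\theta|^2+o(1)|u|^2\big).$$
Integrate using (B2) and (B3). Since $x_a=m\xi^a+\sigma^2Xg_a/(1-\chi)$, item 3 follows.

### 2. Outside the balls

Write $z=\sqrt{\beta N}\,w$ and $f(t)=\beta t^2/2-\log\cosh\beta t$. Then
$$F=\sum_if(\xi_i\cdot w)-\tfrac{\beta N}2\,w^TKw,\qquad F_0=Nf(m)<0,$$
and $f(t)-f(m)\ge c(|t|-m)^2$.

Fix a large constant $R$, and suppose first that $|w|\le R$. Let $d(w)=\min_a|w-me_a|$ and $q=(\xi_1\cdot w)^2-m^2$. Then
$$\mathbb Eq^2=(|w|^2-m^2)^2+2\Big(|w|^4-\sum_\mu w_\mu^4\Big)\ge c\,d(w)^2 .$$
For $|w|\le m/2$ this is clear. Otherwise, with $w_*=\max_\mu|w_\mu|$, it follows from $\sum_\mu w_\mu^4\le w_*^2|w|^2$ and
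$$d(w)^2\le2(|w|-m)^2+3(|w|^2-w_*^2).$$
Cauchy–Schwarz and hypercontractivity now give
$$\mathbb E\big||\xi_1\cdot w|-m\big|\ge c\,(\mathbb E|q|^{1/2})^2\ge c\,d(w).$$
By (A3), the corresponding average over sites is at least $c\,d(w)-C\sqrt{M/N}$, uniformly in $w$. Outside all the balls, $d(w)\ge\rho/\sqrt\beta$. Since $\sqrt{M/N}=o(\rho^2)$, we get $F-F_0\ge c\rho^2N$ there. The region $|w|\le R$ has $z$-volume at most $(CN/M)^{M/2}=e^{o(\rho^2N)}$.

For $|w|>R$, we have $F\ge|z|^2/2-C\sqrt N|z|\ge N+|z|^2/8$. Comparing both regions with (B3) gives $\pi_0\le e^{-c\rho^2N}$, and hence also $\pi_a=e^{o(M)}$. ∎

## Appendix C: Proof of Lemma 3

We count sign patterns, following the method of [17]. Warren's theorem [22] states that $s$ real polynomials of degree at most two in $q\le s$ variables take at most $(16es/q)^q$ sign vectors in $\{-1,0,1\}^s$.

Put $k=\lfloor\eta M/\log M\rfloor$. After deleting rows that vanish in both, $U_1$ and $U_2$ have at most $2pk$ rows. Sets of size $k$ containing the column supports can be chosen in at most $(2ep)^{2pk}\le e^{\eta M^2}$ ways.

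Fix these sets, and factor $Q$ through dimension $\lfloor\eta M\rfloor$. The $p^2$ entries of $B=U_1^TU_2+Q$ are then quadratic polynomials in at most $\eta M^2$ variables. Altogether, $\Sigma=\operatorname{sign}B$ ranges over a deterministic set of at most $\exp(O(\eta\log(1/\eta))M^2)$ matrices.

Fix $\Omega_1,\Omega_2$ and condition on the patterns used by $\Omega_1$. We may assume that the singular values of $\xi\Omega_1$ lie in $[\sqrt N,2\sqrt N]$, since otherwise (A1) fails. Each entry of $G$ is then a Rademacher sum of variance at least $2N$. By Khintchine's inequality, the sum $\|G\|_1$ of the absolute entries has mean at least $p^2\sqrt N$. For fixed $\Sigma$, the mean of $\langle\Sigma,G\rangle$ is zero.

Both quantities are convex, $O(p\sqrt N)$-Lipschitz functions of the remaining signs. Talagrand's convex concentration inequality [20] gives
$$\|G\|_1\ge\tfrac12p^2\sqrt N,\qquad\langle\Sigma,G\rangle\le\tfrac14p^2\sqrt N,$$
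except with probability $e^{-\Omega(M^2)}$. For small $\eta$, a union bound covers all $\Sigma$ and the at most $(2M)^M$ choices of $\Omega_1,\Omega_2$.

Finally, $|g|-g\operatorname{sign}b\le2|g-b|$ for all real $g,b$. Hence
$$\tfrac14p^2\sqrt N\le\|G\|_1-\langle\operatorname{sign}B,G\rangle\le2p\,\|G-B\|_F .$$
Since $p\ge M/5$, the lemma follows. ∎

## References

[1] C. Roussel, S. Cocco, R. Monasson, *Barriers and dynamical paths in alternating Gibbs sampling of restricted Boltzmann machines*, arXiv:2107.06013.

[2] A. Barra, A. Bernacchia, E. Santucci, P. Contucci, *On the equivalence of Hopfield networks and Boltzmann machines*, arXiv:1105.2790.

[3] C. Tosh, *Mixing rates for the alternating Gibbs sampler over restricted Boltzmann machines and friends*, ICML (2016).

[4] Y. Kwon, Q. Qin, G. Wang, Y. Wei, *A phase transition in sampling from restricted Boltzmann machines*, arXiv:2410.08423.

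[5] W. Feng, H. Guo, M. Yang, *Rapid mixing in positively weighted restricted Boltzmann machines*, arXiv:2604.00963.

[6] G. Desjardins, H. Luo, A. Courville, Y. Bengio, *Deep tempering*, arXiv:1410.0123.

[7] K. Sekimoto, M. Yasuda, *Nonlocal transition kernel for efficient learning of restricted Boltzmann machines*, arXiv:2608.17450.

[8] F. Koehler, H. Lee, A. Risteski, *Sampling approximately low-rank Ising models: MCMC meets variational methods*, arXiv:2202.08907.

[9] J. Martens, I. Sutskever, *Parallelizable sampling of Markov random fields*, AISTATS (2010).

[10] Y. Zhang, C. Sutton, A. Storkey, Z. Ghahramani, *Continuous relaxations for discrete Hamiltonian Monte Carlo*, NIPS (2012).

[11] M. Smart, A. Zilman, *On the mapping between Hopfield networks and restricted Boltzmann machines*, arXiv:2101.11744.

[12] G. Kutyniok, K. Okoudjou, F. Philipp, E. Tuley, *Scalable frames*, Linear Algebra Appl. 438 (2013).

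[13] A. Bovier, V. Gayrard, *Hopfield models as generalized random mean field models*, arXiv:cond-mat/9607103.

[14] R. Bauerschmidt, T. Bodineau, *A very simple proof of the LSI for high temperature spin systems*, J. Funct. Anal. 276 (2019).

[15] N. Madras, D. Randall, *Markov chain decomposition for convergence rate analysis*, Ann. Appl. Probab. 12 (2002).

[16] L. Valiant, *Graph-theoretic arguments in low-level complexity*, MFCS (1977).

[17] N. Alon, P. Frankl, V. Rödl, *Geometrical realization of set systems and probabilistic communication complexity*, FOCS (1985).

[18] D. Bakry, I. Gentil, M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators* (Springer, 2014).

[19] R. Vershynin, *High-Dimensional Probability* (Cambridge, 2018).

[20] S. Boucheron, G. Lugosi, P. Massart, *Concentration Inequalities* (Oxford, 2013).

[21] R. O'Donnell, *Analysis of Boolean Functions* (Cambridge, 2014).

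[22] H. Warren, Trans. Amer. Math. Soc. 133 (1968). For signs including zero, see R. Pollack, M.-F. Roy, C. R. Acad. Sci. Paris 316 (1993).
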